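# A short proof of stability and discretization estimates for linear-quadratic optimal control with group sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider and Wachsmuth estimated the effect of perturbations, $L^2$-regularization and Euler discretization on convex linear-quadratic control problems with a group sparsity term of weight $\beta$. Their hypothesis is a measure condition with exponent $\kappa\in(0,1]\cup\{\infty\}$ on the switching function. We derive their estimates, under the same hypothesis, from one pointwise identity which separates the length of the control from its direction. The argument covers every $\beta>0$, which is the range of the original proof. It also covers $\beta=0$, unless $\kappa=1$ and the control has at least two components. In this exceptional case we show that the stated theorems are false, and we prove them with logarithmic factors.

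**Mathematics Subject Classification.** 49K15, 49K40, 49M25.

**Keywords and phrases.** Optimal control, group sparsity, growth condition, stability, Euler discretization.

## 1. Introduction

This paper concerns the problem

$$
\begin{aligned}
\text{Minimize}\quad & f(x,u)+\int_0^T \frac{\alpha}{2}\,|u(t)|^2+\beta\,|u(t)|\,\mathrm dt\\
\text{such that}\quad & \dot x=Ax+Bu+b,\qquad x(0)=x_0,\\
\text{and}\quad & |u(t)|\le u_b(t)\quad\text{for a.a. } t\in[0,T],
\end{aligned}
\tag{P}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $\alpha,\beta\ge0$, and $f$ is convex and linear-quadratic. Since $|\cdot|$ is the Euclidean norm, the term weighted by $\beta$ switches off all components of the control together.

Let $u^*$ be a solution for $\alpha=0$, with switching function $\sigma^*$. Suppose that the set on which $|\sigma^*|$ is within $\varepsilon$ of $\beta$ has measure $O(\varepsilon^\kappa)$, where $\kappa\in(0,1]$. The main theorem of Schneider and Wachsmuth ([10], Thm. 4.9) concerns perturbations and regularization of small total size $\delta$. It bounds the change of the control by $O(\delta^\kappa)$ in $L^1$ and by $O(\delta^{\kappa/2})$ in $L^2$, and the change of the switching function by $O(\delta^{(1+\kappa)/2})$ in $L^\infty$. Stronger estimates are given if $|\sigma^*|$ stays away from $\beta$, which is written $\kappa=\infty$. Error estimates for the Euler scheme follow ([10], Thm. 5.1).

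The proof in [10], which is the only one we know, replaces the sparsity term by its directional derivative. Where $u^*\neq0$, the resulting growth condition controls only the normal component of the error at the required rate ([10], Lems. 4.2 and 4.7). The tangential component is estimated separately, using projection formulas for the perturbed control ([10], Lem. 4.8). This in turn needs a preliminary convergence result for the switching function, after which the estimates are coupled.

We do not linearize the sparsity term. Its curvature controls the tangential component, so the separate estimate, the preliminary convergence result and the coupling all disappear. For finite $\kappa$, the optimality of the perturbed control enters only through one comparison with $u^*$.

The other ingredients are known. Growth conditions derived from the level sets of the switching function appear in [6, 11] for box constraints and in ([8], Sect. 6) for scalar sparse controls. Quadratic growth in $L^1$ for non-uniformly convex integrands is studied in [12]. Passing from growth to stability is a standard step; see [1, 7, 9] for bang-bang problems and ([4], Thm. 1.1) for an abstract version. The quantity that we estimate is a Bregman distance, as is common in regularization theory [3]. Inequality (3.4) below, which takes the place of ([10], Lem. 4.6), is a quadratic instance of the cocoercivity of convex gradients, cf. [2].

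Our contributions, all under the measure condition (Assumption 4.1), are as follows.

- We give a short proof of ([10], Thms. 4.9 and 5.1) for all $\beta>0$ and all $\kappa\in(0,1]\cup\{\infty\}$.
- These theorems are stated for $\beta\ge0$, but their proof divides by $\beta$. We prove them for $\beta=0$ as well, except if $\kappa=1$ and $m\ge2$.
- In this exceptional case, we show that all three stability estimates and the $L^1$ discretization estimate can fail. We prove substitutes with logarithmic factors, which are sharp in $L^1$.

Section 2 fixes the setting, and Section 3 contains the optimality conditions. The growth condition and the stability theorem are proved in Section 4 and applied to the Euler scheme in Section 5. The counterexamples are in Section 6. No result of [10] is used.

## 2. Notation and standing assumptions

### 2.1. Notation

Let $I:=[0,T]$. We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the Lebesgue norms on $I$, formed with the Euclidean norm, and $\langle\xi,v\rangle:=\int_I\xi^\top v\,\mathrm dt$. The symbol $\lesssim$ means $\le$ up to a constant factor. Constants may depend on the unperturbed data, on $\beta$, and on the constants in Assumption 4.1. They do not depend on $\alpha$, on the perturbation or on the mesh size.

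### 2.2. Standing assumptions

The setting is that of [10]. We have

$$
f(x,u)=\frac12x(T)^\top Q\,x(T)+q^\top x(T)+\int_I\frac12x^\top Wx+w^\top x+r^\top u\,\mathrm dt .
$$

The functions $A,B,b,W,w,r$ are Lipschitz continuous on $I$, and $Q$ and $W(t)$ are symmetric and positive semi-definite. The bound $u_b\in L^\infty(I)$ is positive a.e. We put $M:=\|u_b\|_\infty$ and

$$
U_{\rm ad}:=\{u\in L^2(I;\mathbb R^m): |u|\le u_b\text{ a.e.}\}.
$$

A perturbation is an element

$$
p=(p_b,p_q,p_w,p_r)\in L^1(I;\mathbb R^n)\times\mathbb R^n\times L^1(I;\mathbb R^n)\times L^\infty(I;\mathbb R^m),
$$

and its size is $\|p\|:=\|p_b\|_1+|p_q|+\|p_w\|_1+\|p_r\|_\infty$. Problem $(\mathrm P^\alpha_p)$ arises from (P) by adding $p$ to $(b,q,w,r)$. Differential equations are solved in the class of absolutely continuous functions.

## 3. Existence and optimality conditions

For $u\in L^1(I;\mathbb R^m)$, define the state, the adjoint state and the switching function $\Phi_p(u)$ by

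$$
\begin{aligned}
\dot x&=Ax+Bu+b+p_b, & x(0)&=x_0,\\
-\dot\lambda&=A^\top\lambda+Wx+w+p_w, & \lambda(T)&=Qx(T)+q+p_q,\\
\Phi_p(u)&:=B^\top\lambda+r+p_r .
\end{aligned}
\tag{3.1}
$$

Let $F_p(u)$ be the value of the perturbed functional $f$ at $(x,u)$. Then $F_p$ is convex, and $(\mathrm P_p^\alpha)$ consists in minimizing $F_p+\frac\alpha2\|\cdot\|_2^2+\beta\|\cdot\|_1$ over $U_{\rm ad}$. The linear part of the affine map $\Phi_p$ is $Kv:=B^\top\zeta$, where

$$
\dot y=Ay+Bv,\quad y(0)=0,\qquad -\dot\zeta=A^\top\zeta+Wy,\quad \zeta(T)=Qy(T).
$$

**Lemma 3.1.** *There is $L\ge1$ such that, for all $u,v\in L^1(I;\mathbb R^m)$ and all $p$,*

$$
\|\Phi_p(u+v)-\Phi_0(u)-Kv\|_\infty\le L\|p\|,\tag{3.2}
$$

$$
F_p'(u)\,v=\langle\Phi_p(u),v\rangle,\tag{3.3}
$$

$$
\|Kv\|_\infty^2\le L\,\langle Kv,v\rangle.\tag{3.4}
$$

*Proof.* System (3.1) is affine in $(u,p)$. Hence Gronwall's inequality gives (3.2) and $\|Kv\|_\infty\le L\|v\|_1$. Integrating

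$$
\frac{\mathrm d}{\mathrm dt}(\lambda^\top y)=\lambda^\top Bv-(Wx+w+p_w)^\top y
$$

over $I$ gives (3.3). If $\tilde y$ corresponds to $\tilde v$, the same computation for $\zeta^\top\tilde y$ yields

$$
\langle Kv,\tilde v\rangle=y(T)^\top Q\,\tilde y(T)+\int_I y^\top W\tilde y\,\mathrm dt .
$$

This form is symmetric and positive semi-definite. By the Cauchy–Schwarz inequality,

$$
\langle Kv,\tilde v\rangle^2\le\langle Kv,v\rangle\,\langle K\tilde v,\tilde v\rangle\le L\,\langle Kv,v\rangle\,\|\tilde v\|_1^2 .
$$

Taking the supremum over $\|\tilde v\|_1\le1$ proves (3.4). □

For $\xi\in L^\infty(I;\mathbb R^m)$ we set $\ell_\xi(u):=\langle\xi,u\rangle+\beta\|u\|_1$. The integrand is at least $(\beta-|\xi|)\,|u|$. Thus, wherever $|\xi|\ne\beta$, its unique minimizer over the ball of radius $u_b$ is

$$
u=0\quad\text{if }|\xi|<\beta,\qquad\qquad u=-u_b\,\frac{\xi}{|\xi|}\quad\text{if }|\xi|>\beta.\tag{3.5}
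$$

Every minimizer of $\ell_\xi$ over $U_{\rm ad}$ therefore satisfies (3.5) a.e. The converse holds if $|\xi|\neq\beta$ a.e.

**Lemma 3.2.** *Problem $(\mathrm P_p^\alpha)$ has a solution. A control $u\in U_{\rm ad}$ is a solution if and only if it minimizes $\ell_\xi$ over $U_{\rm ad}$ for $\xi=\Phi_p(u)+\alpha u$.*

*Proof.* The objective is convex and continuous on $L^2$, and $U_{\rm ad}$ is nonempty and weakly compact. This gives existence. By (3.3), $\xi$ is the gradient at $u$ of the convex function $J:=F_p+\frac\alpha2\|\cdot\|_2^2$. Sufficiency follows from $J(\tilde u)\ge J(u)+\langle\xi,\tilde u-u\rangle$. Conversely, if $u$ is optimal, $\tilde u\in U_{\rm ad}$ and $\tau\in(0,1]$, the convexity of the norm gives

$$
0\le\frac{J(u+\tau(\tilde u-u))-J(u)}{\tau}+\beta\|\tilde u\|_1-\beta\|u\|_1 .
$$

As $\tau\searrow0$, the right-hand side tends to $\ell_\xi(\tilde u)-\ell_\xi(u)$. □

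## 4. Stability under perturbations

From now on, $u^*$ is a solution of $(\mathrm P_0^0)$, and

$$
\sigma^*:=\Phi_0(u^*),\qquad I^-:=\{|\sigma^*|<\beta\},\qquad I^+:=\{|\sigma^*|>\beta\}.
$$

### 4.1. Growth condition

The following hypothesis is ([10], Assumption 4.1).

**Assumption 4.1.** Either $\kappa\in(0,1]$ and there is $C>0$ with

$$
\operatorname{meas}\big\{t\in I:\big||\sigma^*(t)|-\beta\big|\le\varepsilon\big\}\le C\varepsilon^\kappa\qquad\text{for all }\varepsilon\ge0,\tag{4.1}
$$

or $\kappa=\infty$ and there is $\varepsilon_0>0$ with $\big||\sigma^*|-\beta\big|>\varepsilon_0$ a.e.

If $\kappa=\infty$, then (4.1) holds with exponent $1$ and $C=T/\varepsilon_0$. We speak of the *exceptional case* if

$$
\beta=0,\qquad\kappa=1\qquad\text{and}\qquad m\ge2 .
$$

For $\varepsilon\in(0,1]$ we define

$$
\omega(\varepsilon):=\begin{cases}\varepsilon\,(1+|\log\varepsilon|)&\text{in the exceptional case,}\\ \varepsilon^{\min\{\kappa,1\}}&\text{otherwise.}\end{cases}
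$$

The quotient $\omega(\varepsilon)/\varepsilon$ is nonincreasing and at least $1$. The next lemma bounds the entire $L^1$-error in terms of the gap

$$
\Delta(u):=\ell_{\sigma^*}(u)-\ell_{\sigma^*}(u^*).
$$

**Lemma 4.2.** *Under Assumption 4.1, there is $c>0$ such that*

$$
\varepsilon\,\|u-u^*\|_1\le\Delta(u)+c\,\varepsilon\,\omega(\varepsilon)\qquad\text{for all }u\in U_{\rm ad},\ \varepsilon\in(0,1].\tag{4.2}
$$

*Proof.* Put $s:=|\sigma^*|$, and let $D:=(\sigma^*)^\top(u-u^*)+\beta|u|-\beta|u^*|$ be the integrand of $\Delta(u)$. We have $s\ne\beta$ a.e., and $u^*$ is the pointwise minimizer (3.5) for $\xi=\sigma^*$. In particular, $D\ge0$ a.e. We argue pointwise.

Where $|s-\beta|\le\varepsilon$, we use the trivial bound $\varepsilon|u-u^*|\le D+2M\varepsilon$.

Where $s<\beta-\varepsilon$, we have $u^*=0$, and so $\varepsilon|u-u^*|\le(\beta-s)|u|\le D$.

Where $s>\beta+\varepsilon$, write $\sigma^*=-s\nu^*$, $u^*=u_b\nu^*$ and $u=\rho\nu$, with unit vectors $\nu^*,\nu$ and $0\le\rho\le u_b$. Since $1-\nu^\top\nu^*=\frac12|\nu-\nu^*|^2$, we have the identity

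$$
D=(s-\beta)(u_b-\rho)+\frac{s\rho}{2}\,|\nu-\nu^*|^2 .\tag{4.3}
$$

The triangle inequality and $\varepsilon|\nu-\nu^*|\le\frac s2|\nu-\nu^*|^2+\frac{\varepsilon^2}{2s}$ now give

$$
\varepsilon|u-u^*|\le\varepsilon(u_b-\rho)+\varepsilon\rho\,|\nu-\nu^*|\le D+\frac{M\varepsilon^2}{2s}.
$$

Integrating the three bounds and using (4.1), we obtain

$$
\varepsilon\|u-u^*\|_1\le\Delta(u)+2MC\,\varepsilon\,\omega(\varepsilon)+\frac{M\varepsilon^2}{2}\int_{\{s>\beta+\varepsilon\}}\frac{\mathrm dt}{s}.\tag{4.4}
$$

If $\beta>0$, the integral is at most $T/\beta$, and the proof is complete.

Now let $\beta=0$. If $m=1$, then $D=|D|=s|u-u^*|$, so the last term of (4.4) can be omitted. If $\kappa=\infty$, the integral is at most $T/\varepsilon_0$. Otherwise, it equals

$$
\int_0^{1/\varepsilon}\operatorname{meas}\{\varepsilon<s<1/\tau\}\,\mathrm d\tau\le\int_0^{1/\varepsilon}\min\{T,C\tau^{-\kappa}\}\,\mathrm d\tau\lesssim\frac{\omega(\varepsilon)}{\varepsilon}.\qquad\square
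$$

**Remark 4.3.** Linearizing $|u|$ at $u^*$ would replace the factor $s$ in the last term of (4.3) by $s-\beta$, which degenerates at the switching points. This is the loss that we avoid.

For finite $\kappa$ outside the exceptional case, we may assume $c\ge MT$ and, for $u\ne u^*$, take $\varepsilon^\kappa=\|u-u^*\|_1/(2c)$ in (4.2). With the convexity of $F_0$, this gives

$$
F_0(u)+\beta\|u\|_1-F_0(u^*)-\beta\|u^*\|_1\ge\Delta(u)\gtrsim\|u-u^*\|_1^{1+1/\kappa}\qquad\text{for all }u\in U_{\rm ad}.
$$

Thus the objective has the order of growth known from box constraints. Since $\|u-u^*\|_2^2\le2M\|u-u^*\|_1$, this strengthens ([10], Thm. 4.4) in these cases.

### 4.2. Perturbations and stability

Parts (a) and (b) of the following theorem are the estimates of ([10], Thm. 4.9).

**Theorem 4.4.** *Let Assumption 4.1 hold, and let $\delta:=\alpha+\|p\|$ be sufficiently small. Let $u_p^\alpha$ be any solution of $(\mathrm P_p^\alpha)$, and set $\sigma_p^\alpha:=\Phi_p(u_p^\alpha)$.*

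(a) *For $\kappa\in(0,1]$, outside the exceptional case,*

$$
\|u_p^\alpha-u^*\|_1\lesssim\delta^{\kappa},\qquad\|u_p^\alpha-u^*\|_2\lesssim\delta^{\kappa/2},\qquad\|\sigma_p^\alpha-\sigma^*\|_\infty\lesssim\delta^{(1+\kappa)/2}.
$$

(b) *For $\kappa=\infty$, we have $u_p^\alpha=u^*=0$ a.e. on $I^-$, and*

$$
\|u_p^\alpha-u^*\|_\infty+\|\sigma_p^\alpha-\sigma^*\|_\infty\lesssim\|p\| .
$$

(c) *In the exceptional case, with the right-hand sides read as $0$ for $\delta=0$,*

$$
\|u_p^\alpha-u^*\|_1+\|u_p^\alpha-u^*\|_2^2\lesssim\delta\,|\log\delta|,\qquad\|\sigma_p^\alpha-\sigma^*\|_\infty\lesssim\delta\,|\log\delta|^{1/2}.
$$

*Proof.* Write $u:=u_p^\alpha$, $\sigma:=\sigma_p^\alpha$ and $v:=u-u^*$. Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge2(L+M)\delta$. By (3.2),

$$
\xi:=\sigma+\alpha u=\sigma^*+Kv+e\qquad\text{with}\qquad\|e\|_\infty\le L\|p\|+M\alpha\le\frac\varepsilon2 .
$$

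Lemma 3.2 gives $\ell_\xi(u)\le\ell_\xi(u^*)$, that is,

$$
\Delta(u)+\langle Kv,v\rangle\le-\langle e,v\rangle\le\frac\varepsilon2\|v\|_1 .
$$

We add (4.2) and use (3.4) to get

$$
\frac\varepsilon2\,\|v\|_1+\frac1L\,\|Kv\|_\infty^2\le c\,\varepsilon\,\omega(\varepsilon).
$$

If $\delta=0$, we divide by $\varepsilon$ and let $\varepsilon\searrow0$ to find $v=0$. Otherwise, we take $\varepsilon=2(L+M)\delta$. Since $\|v\|_2^2\le2M\|v\|_1$ and $\|\sigma-\sigma^*\|_\infty\le\|Kv\|_\infty+L\delta$, we arrive at

$$
\|v\|_1+\|v\|_2^2\lesssim\omega(\delta),\qquad\|\sigma-\sigma^*\|_\infty^2\lesssim\delta\,\omega(\delta).\tag{4.5}
$$

This proves (a) and (c).

Let $\kappa=\infty$, so that $\omega(\delta)=\delta$. For small $\delta$, (4.5) shows that $\sigma$ and $\xi$ are uniformly within $\varepsilon_0$ of $\sigma^*$. Hence both have norm less than $\beta$ a.e. on $I^-$ and greater than $\beta$ a.e. on $I^+$. By (3.5), $u=0=u^*$ on $I^-$ and $u=-u_b\,\xi/|\xi|$ on $I^+$. On $I^+$, the vector $\sigma=\xi-\alpha u$ is therefore a positive multiple of $\xi$.

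Consequently, $u$ also satisfies (3.5) with $\sigma$ in place of $\xi$, and so it solves $(\mathrm P_p^0)$ by Lemma 3.2. The first part of the proof, applied with $\alpha=0$, gives $\|\sigma-\sigma^*\|_\infty\lesssim\|p\|$. Finally, a.e. on $I^+$,

$$
|v|=u_b\left|\frac{\sigma}{|\sigma|}-\frac{\sigma^*}{|\sigma^*|}\right|\le\frac{2M\,|\sigma-\sigma^*|}{|\sigma^*|}\le\frac{2M}{\varepsilon_0}\,\|\sigma-\sigma^*\|_\infty.\qquad\square
$$

## 5. Discretization

As in ([10], Sect. 5), the bound $u_b$ is constant in this section. Let $h=T/N$ and $t_j=jh$, and write $A_j:=A(t_j)$, and likewise for the other data. The Euler discretization of (P) is

$$
\begin{aligned}
\text{Minimize}\quad&\frac12x_N^\top Qx_N+q^\top x_N+h\sum_{j=0}^{N-1}\Big(\frac12x_j^\top W_jx_j+w_j^\top x_j+r_j^\top u_j+\frac\alpha2|u_j|^2+\beta|u_j|\Big)\\
\text{such that}\quad&x_{j+1}=x_j+h\,(A_jx_j+B_ju_j+b_j),\quad|u_j|\le u_b\qquad(0\le j<N).
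\end{aligned}
$$

A solution exists by compactness. Given any solution, define

$$
\lambda_N:=Qx_N+q,\qquad\lambda_j:=\lambda_{j+1}+h\,(A_j^\top\lambda_{j+1}+W_jx_j+w_j),\qquad\sigma_j:=B_j^\top\lambda_{j+1}+r_j .
$$

Let $u_h^\alpha$ and $\sigma_h^\alpha$ be the step functions with values $u_j$ and $\sigma_j$ on $[t_j,t_{j+1})$. Following [1, 5, 10], we view $u_h^\alpha$ as an exact solution of a perturbed problem.

**Theorem 5.1.** *Let Assumption 4.1 hold, let $u_b$ be constant, and let $\alpha$ and $h$ be sufficiently small. Then statements (a)–(c) of Theorem 4.4 hold with $u_h^\alpha$, $\sigma_h^\alpha$ and $h$ in place of $u_p^\alpha$, $\sigma_p^\alpha$ and $\|p\|$, and thus with $\delta=\alpha+h$.*

*Proof.* After elimination of the states, summation by parts shows that the smooth part of the discrete objective has the gradient $h(\sigma_j+\alpha u_j)$ with respect to $u_j$. As in Lemma 3.2, $u_j$ minimizes $a\mapsto(\sigma_j+\alpha u_j)^\top a+\beta|a|$ over $|a|\le u_b$. Hence $u_h^\alpha$ minimizes $\ell_\xi$ over all of $U_{\rm ad}$ for $\xi=\sigma_h^\alpha+\alpha u_h^\alpha$.

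Since $|u_j|\le M$, the discrete Gronwall inequality bounds $x_j$ and $\lambda_j$ independently of $j$, $h$ and $\alpha$. By the recursions, their piecewise linear interpolants $x_h$ and $\lambda_h$ are uniformly Lipschitz continuous. Put $p_q:=0$ and

$$
\begin{aligned}
p_b&:=\dot x_h-Ax_h-Bu_h^\alpha-b,\\
p_w&:=-\dot\lambda_h-A^\top\lambda_h-Wx_h-w,\\
p_r&:=\sigma_h^\alpha-B^\top\lambda_h-r .
\end{aligned}
$$

Then $\sigma_h^\alpha=\Phi_p(u_h^\alpha)$ by (3.1), so $u_h^\alpha$ solves $(\mathrm P_p^\alpha)$ by Lemma 3.2. On $(t_j,t_{j+1})$, the three residuals vanish if we keep the derivatives and replace the data, $x_h$ and $\lambda_h$ by the data at $t_j$, $x_j$ and $\lambda_{j+1}$. Each replacement is a change of order $h$. Thus $\|p\|\lesssim h$, and Theorem 4.4 applies. □

## 6. Examples in the exceptional case

We show that the exceptional case cannot be included in part (a). In both examples, $T=1$, $n=1$, $m=2$, $u_b=1$ and $\alpha=\beta=0$. All data and perturbations that are not specified are zero. For $m>2$, one appends zero components.

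**Example 6.1** (the logarithm in the $L^1$-estimates is sharp). Let $\gamma(t):=(\cos\log t,\sin\log t)^\top$ and $r(t):=t\gamma(t)$. Then $r$ is Lipschitz continuous, $\sigma^*=r$ and $u^*=-\gamma$. Assumption 4.1 holds with $\kappa=C=1$.

Let $\gamma^\perp$ be the rotation of $\gamma$ by a right angle, and take $p_r:=\delta\gamma^\perp$ with $\delta\in(0,1)$. Then $\|p\|=\delta$ and $u_p^0=-(t\gamma+\delta\gamma^\perp)/\sqrt{t^2+\delta^2}$, so that

$$
\|u_p^0-u^*\|_1\ge\int_0^1\frac{\delta}{t+\delta}\,\mathrm dt\ge\delta\,|\log\delta| .
$$

The Euler solution equals $-\gamma(t_j)$ on $[t_j,t_{j+1})$ for $j\ge1$. On this interval,

$$
|u_h^0-u^*|=2\sin\Big(\frac12\log\frac t{t_j}\Big)\ge\frac2\pi\,\frac{t-t_j}{t_{j+1}} .
$$

Therefore $\|u_h^0-u^*\|_1\ge\frac h\pi\sum_{j=1}^{N-1}\frac1{j+1}\gtrsim h\,|\log h|$.

**Example 6.2** (all three estimates of Theorem 4.4(a) fail). The function $\theta(t):=1/(1-\log t)$ increases from $0$ to $1$ on $I$, and $\int_0^1\theta(t)/t\,\mathrm dt=\infty$. With $\psi(\tau):=(1+\tau^2)^{-1/2}$, we choose

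$$
B=(1,0),\qquad Q=1,\qquad r(t)=(t,\;t\theta(t))^\top,\qquad x_0=\int_0^1\psi(\theta)\,\mathrm dt .
$$

Since $(t\theta)'=\theta+\theta^2$, the function $r$ is Lipschitz continuous. The control $u^*=-r/|r|$ has the first component $-\psi(\theta)$, so its final state is $0$ and $\sigma^*=r$. It is optimal by Lemma 3.2. Because $|r(t)|\ge t$, Assumption 4.1 holds with $\kappa=C=1$.

For $\delta\in(0,1)$, take $p_r:=(0,-\min\{\delta,t\theta\})^\top$, so that $\|p\|=\delta$. Let $u$ solve $(\mathrm P_p^0)$, with final state $z_\delta$ and switching function $\sigma$. Then

$$
z_\delta=\int_0^1u_1-u_1^*\,\mathrm dt,\qquad\sigma=\big(t+z_\delta,\ (t\theta-\delta)_+\big)^\top,\qquad u=-\frac{\sigma}{|\sigma|}\quad\text{a.e.}
$$

We claim that $z_\delta/\delta\to-\infty$ as $\delta\searrow0$. If not, there is $R\ge1$ with $z_\delta\ge-R\delta$ along a null sequence. Since $\psi$ decreases on $[0,\infty)$, we then have, for $t>R\delta$,

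$$
u_1\le-\psi(\theta_\delta),\qquad\text{where}\quad\theta_\delta:=\frac{(t\theta-\delta)_+}{t-R\delta}=\Big(\theta-\delta\,\frac{1-R\theta}{t-R\delta}\Big)_+ .
$$

Using $u_1-u_1^*\le2$ on $(0,R\delta)$, we deduce

$$
\int_{R\delta}^1\frac{\psi(\theta_\delta)-\psi(\theta)}{\delta}\,\mathrm dt\le2R-\frac{z_\delta}{\delta}\le3R .
$$

The integrand is nonnegative where $R\theta\le1$. Elsewhere we have $t>\exp(1-R)$, and the integrand is bounded uniformly for small $\delta$. Fatou's lemma yields

$$
\int_0^1\frac{\theta\,(1-R\theta)}{t\,(1+\theta^2)^{3/2}}\,\mathrm dt\le3R .
$$

This integral is $+\infty$, which proves the claim.

For small $\delta$ we thus have $-1<x_0-1\le z_\delta<0$. On $(0,|z_\delta|)$ we have $u_1>0$, whereas $u_1^*\le-1/\sqrt2$. Together with the formulas for $z_\delta$ and $\sigma$, this gives

$$
\|u-u^*\|_1\ge|z_\delta|,\qquad\|u-u^*\|_2^2\ge\tfrac12|z_\delta|,\qquad\|\sigma-\sigma^*\|_\infty\ge|z_\delta| .
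$$

None of these quantities is $O(\delta)$.

## 7. Conclusions and outlook

Under Assumption 4.1, identity (4.3) gives a growth condition for the full $L^1$-error. The stability estimates of [10] follow directly, and so do its discretization estimates for constant $u_b$. The only exception is $\beta=0$, $\kappa=1$, $m\ge2$, where the stated theorems are false and logarithmic versions hold. In that case, we have shown the logarithmic factor to be sharp only in $L^1$. We have not determined the optimal factors for the $L^2$-error and for the switching function.

The differential equation enters the stability proof only through Lemma 3.1. This suggests applying the argument to vector-valued PDE control problems for which an analogue of that lemma holds.
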